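# Learning Stacked Infinite Layers Without the Kernel Trick

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with one infinite hidden layer can be learned from randomly sampled units, with no access to its kernel. We ask what happens when further infinite layers are stacked on the sampled one, so that no upper unit can be evaluated exactly. For every such stack, we determine how many first-layer units must be sampled to compete with output weights of norm $B$ to accuracy $\epsilon$ under the squared loss. The upper and lower bounds agree up to absolute constants and an additive $\log(1/\epsilon)$. The upper bound comes from an efficient online algorithm that uses $O(B^2/\epsilon^2)$ examples. With $\ell$ stacked layers, the number of units is polynomial in $\ell$ for ReLU, exponential for tanh, and doubly exponential for threshold activations. For these three activations the lower bounds persist even if the first-layer units are trained, or chosen adaptively for each input.

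## 1 Introduction

Kernels offer a tractable model of wide neural networks. In an Infinite Layer Network (ILN), the hidden units $\psi(x;w)$ are indexed by a parameter $w$ with prior $\mu$, and the network computes

$$x\mapsto\int \psi(x;w)F(w)\,d\mu(w).$$

This is a linear model with kernel $k(x,x')=\mathbb E_w[\psi(x;w)\psi(x';w)]$. Livni, Carmon and Globerson (2017) showed that a learner does not need a formula for $k$. Sampling $w$ and evaluating $\psi$ is enough to attain the optimal sample complexity in polynomial time.

Their unit may be an arbitrary finite network, but only one layer is infinite. Several of the models that motivated their work have many infinite layers (Cho & Saul, 2009; Hazan & Jaakkola, 2015). With the kernel trick the distinction hardly matters, since each additional layer applies a scalar function to the kernel. Without it, a second-layer unit depends on infinitely many first-layer units and cannot be evaluated.

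This suggests the question we study: *how many units must be sampled from the first layer in order to learn the infinite layers above it?*

We answer it for every stack of Gaussian layers. The table shows the outcome for $\ell$ layers on top of the sampled one. Theorem 3 gives the parameter ranges.

| Upper activation | First-layer units, necessary and sufficient |
|---|---|
| ReLU | $\Theta\left(\dfrac{B^2}{\epsilon}+\dfrac{\ell^{2/3}(B/\epsilon)^{4/3}}{\log(1/\epsilon)}\right)$ |
| tanh, erf | $\Theta(\chi^\ell B^2/\epsilon)$, for a constant $\chi>1$ |
| sign | $\dfrac{(\Theta(B/\epsilon))^{2^{\ell+1}}}{\log(1/\epsilon)}$ |

Thus the activation decides whether sampling can replace the kernel trick in a deep network. In all three cases $O(B^2/\epsilon^2)$ examples suffice, and the cost of depth falls entirely on the number of units.

## 2 Problem Setup

A *first layer* consists of a distribution $\mu$ on a set $\Omega$ and a measurable function $\psi:\mathcal X\times\Omega\to[-1,1]$. Its kernel is $k$.

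Suppose for the moment that $\psi$ takes values $\pm1$. Let $\sigma$ be an activation with $\mathbb E\sigma(Z)^2=1$ for standard Gaussian $Z$. A second-layer unit applies $\sigma$ to a centered Gaussian process with covariance $k$. The new kernel is $\hat\sigma\circ k$, where $\hat\sigma(\rho)=\mathbb E[\sigma(Z)\sigma(Z')]$ for standard Gaussians with correlation $\rho$. The power series coefficients of $\hat\sigma$ are nonnegative and sum to one (Daniely et al., 2016). After $\ell$ layers the kernel is therefore $K=\kappa\circ k$, where $\kappa=\hat\sigma^{\circ\ell}$ has the form

$$\kappa(\rho)=\sum_{j\ge0}a_j\rho^j=\mathbb E\,\rho^J,\qquad \mathbb P(J=j)=a_j. \tag{1}$$

From now on we allow any $\kappa$ of the form (1) and any first layer.

The benchmark $\mathcal H^B$ is the ball of radius $B$ in the reproducing kernel Hilbert space of $K$. For stacked layers, it consists of the networks whose output weights have $L_2$ norm at most $B$.

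A *product unit* of degree $j$ is $\Psi(x;\omega)=\prod_{i=1}^j\psi(x;w_i)$, where $\omega=(w_1,\dots,w_j)$. Let $\nu$ be the law of $\omega$ when the degree is $J$ and the $w_i$ are independent draws from $\mu$. These units also have kernel $K$, so

$$\mathcal H^B=\left\{x\mapsto\mathbb E_{\omega\sim\nu}[F(\omega)\Psi(x;\omega)]\ :\ \mathbb E_\nu F^2\le B^2\right\}. \tag{2}$$

Labels lie in $[-1,1]$, and the risk is $L(f)=\frac12\mathbb E(f(x)-y)^2$. The *excess risk* of a learner is its expected risk minus $\inf_{f\in\mathcal H^B}L(f)$. The expectation covers both the sample and the learner's randomness.

The learner knows $\kappa$, but sees training and test inputs only through first-layer units. We consider two kinds of access.

- A **sampling learner with budget $m$** draws at most $m$ units from $\mu$ in total, and may evaluate them on every input.
- A **choosing learner with budget $m$** may evaluate any $m$ units on each input, selected adaptively.

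Every sampling learner is a choosing learner. So is every network with $m$ first-layer units from the family $\psi$, whatever its upper layers are and however it is trained.

Throughout, $B\ge1$, $0<\epsilon\le1/8$ and $\Lambda=\ln(1/\epsilon)$.

## 3 Main Results

Two nonincreasing functions of $m>0$ determine the budget:

$$V(m)=\mathbb E\min\{1,J/m\},\qquad R(m)=\mathbb E\left[\epsilon^{m/J}\,\mathbf 1\{J>m\}\right].$$

The first accounts for variance and the second for squared bias. Both tend to zero as $m\to\infty$. Define

$$m^*=\min\left\{m\in\{1,2,\dots\}\ :\ V(m)\le\frac{\epsilon}{B^2}\ \text{ and }\ R(m)\le\frac{\epsilon^2}{B^2}\right\}.$$

The algorithm uses the parameters

$$d=\lceil\Lambda/4\rceil,\quad q=\lceil 8m^*/d\rceil,\quad M=qd,\quad N=\lceil B^2/\epsilon\rceil,\quad \tau=\mathbb P(J>M).$$

Let $Q$ be the quantile function of $J$.

> **Algorithm 1: FOLDED_FEATURES**
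>
> 1. For $i=1,\dots,N$, draw $U_i$ uniformly from $(\frac{i-1}N,\frac iN)$ and set $J_i=Q(U_i)$. If $J_i\le M$, draw $\omega_i\sim\mu^{\otimes J_i}$ and set $z_i(x)=\Psi(x;\omega_i)/\sqrt N$. Otherwise set $z_i=0$.
> 2. If $\tau=0$, set $z_0=0$. Otherwise draw $J_0$ from the law of $J$ given $J>M$, and write $J_0=r+qn$ with $0\le r<q$. Draw $v$ uniformly from $\{0,\dots,d-1\}$ and $\omega_0\sim\mu^{\otimes(r+qv)}$. Set $z_0(x)=\Psi(x;\omega_0)$.
> 3. Return $z=(z_0,\dots,z_N)$.

> **Algorithm 2: FOLDED_REGRESSION**
>
> Run Algorithm 1 once. Set $\theta_1=0$ and $\eta=B/(2\sqrt T)$. For $t=1,\dots,T$:
>
> 1. Predict $\hat y_t$, the value $\langle\theta_t,z(x_t)\rangle$ clipped to $[-1,1]$.
> 2. Observe $y_t$ and set $\theta_{t+1}=\theta_t-\eta(\hat y_t-y_t)z(x_t)$.

**Theorem 1.** *For every $\kappa$ and every first layer, Algorithm 2 has the following properties.*

1. *It draws at most $32m^*+\Lambda$ first-layer units in total.*
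2. *For every sequence of examples fixed in advance,*
$$\mathbb E\sum_{t=1}^T\tfrac12(\hat y_t-y_t)^2-\inf_{f\in\mathcal H^B}\sum_{t=1}^T\tfrac12(f(x_t)-y_t)^2\le4B\sqrt T+5\epsilon T.$$
3. *Each round evaluates each drawn unit once and takes $O(m^*+B^2/\epsilon)$ further operations.*

For IID data, output the clipped predictor of a uniformly random round. Since $\theta_t$ is independent of the $t$-th example, dividing the regret by $T$ gives the following.

**Corollary 1 (Statistical Setting).** *With $\lceil B^2/\epsilon^2\rceil$ examples, a sampling learner with budget $32m^*+\Lambda$ attains excess risk at most $9\epsilon$.*

The same quantity $m^*$ gives a lower bound.

**Theorem 2.** *For every $\kappa$, $B$ and $\epsilon$ with $m^*\ge2$, there are a $\pm1$-valued first layer and a data distribution on which every sampling learner with budget at most $(m^*-1)/450$ has excess risk at least $\epsilon/200$. This holds even if the learner knows the distribution.*

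Now take $\kappa=\hat\sigma^{\circ\ell}$ with $\ell\ge1$. Let $W$ be the least budget with which excess risk $\epsilon$ is attainable for all first layers and distributions.

**Theorem 3.** *The following hold for $\epsilon\le\epsilon_0$, whether $W$ is defined using sampling learners or choosing learners. The positive constants $\epsilon_0,c,C$ and those implicit in $\Theta$ depend only on $\sigma$.*

1. *If $\sigma(u)=\sqrt2\max\{u,0\}$ and $\ell\le cB/\sqrt\epsilon$, then*
$$W=\Theta\left(\frac{B^2}{\epsilon}+\frac1\Lambda\Big(\frac{\ell B^2}{\epsilon^2}\Big)^{2/3}\right).$$
2. *If $\chi=\hat\sigma'(1)>1$, $\hat\sigma''(1)<\infty$, and $\hat\sigma$ is not a monomial, then $W=\Theta(\chi^\ell B^2/\epsilon)$.*
3. *If $\sigma=\operatorname{sign}$, then $(cB/\epsilon)^{2^{\ell+1}}/\Lambda\le W\le(CB/\epsilon)^{2^{\ell+1}}/\Lambda$.*

Part 2 covers normalized tanh and erf. We prove Theorem 1 in Section 5.1, Theorem 2 in Section 6, and Theorem 3 in Appendix C.

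## 4 Related Work

Sampling a single infinite layer was studied by Rahimi and Recht (2009), Dai et al. (2014) and Livni et al. (2017). Random products with a random degree were used by Kar and Karnick (2012) for dot-product kernels.

The closest work is that of Daniely, Frostig, Gupta and Singer (2017), who use the representation (2) for compositional kernels. One of their features costs $\kappa'(1)=\mathbb EJ$ first-layer units on average. For the squared loss, their variance bound gives an *expected* total of $O(\kappa'(1)B^2/\epsilon)$ units. The upper bound in part 2 of Theorem 3 is thus essentially theirs, and our contribution there is its optimality. For threshold activations the expectation is infinite. For ReLU it is independent of depth, and part 1 shows that a fixed width cannot in general match it. Wacker, Kanagawa and Filippone (2022) optimize the truncation and allocation of degrees for kernel approximation.

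Daniely, Frostig and Singer (2016) give sufficient widths for a random network to approximate its kernel class, with high probability and under Lipschitz losses. Up to logarithms, these are $C^\ell B^4/\epsilon^4$ for smooth bounded activations and $\ell^2B^4/\epsilon^4$ for ReLU. Our lower bounds concern the first layer alone and allow arbitrary computation above it.

The role of $\chi$ in the sensitivity of deep networks goes back to Poole et al. (2016). Liang and Tran-Bach (2020) interpret $J$ as a generation size in a Galton–Watson process. Bietti and Bach (2021) compute the exponent $2^{-\ell}$ in the expansion of deep threshold kernels.

A budget on each input also appears in learning from noisy or partially observed examples (Cesa-Bianchi et al., 2011; Hazan & Koren, 2012). Bullins, Hazan and Koren (2016) show that such a budget can limit the precision of linear learning regardless of sample size.

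We use the approximation of monomials due to Newman and Rivlin (1976), in the form given by Sachdeva and Vishnoi (2014). Gaining a logarithm by polynomial approximation, and proving it optimal with nearly indistinguishable mixtures, is familiar from estimating unseen species (Valiant & Valiant, 2011; Orlitsky et al., 2016; Wu & Yang, 2019). Here we carry out both steps for a whole kernel ball, with a target that must be learned.

## 5 Algorithm

Product units of degree at most $M$ are affordable, and Step 1 of Algorithm 1 samples them. It stratifies their degrees, which bounds the total cost on every run.

Discarding the remaining degrees can change a function in $\mathcal H^B$ by $B\sqrt\tau$. In the agnostic setting this bias enters the risk linearly, so plain truncation would call for $\tau\lesssim\epsilon^2/B^2$. For ReLU and threshold layers, that costs a factor $\Lambda$ more than our condition on $R$.

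Step 2 instead folds a large degree $r+qn$ back to a small degree $r+qv$. The reason is that $\rho^{r+qn}=\rho^r(\rho^q)^n$, and an $n$-th power is close to a polynomial of much smaller degree. That polynomial has large coefficients, but high degrees are rare enough to compensate. A single additional feature suffices.

### 5.1 Analysis

The following lemmas are proved in Appendix B. The first bounds the cost.

**Lemma 1.** *Algorithm 1 draws at most $4M$ first-layer units.*

Fix $f\in\mathcal H^B$ with weights $F$ as in (2). Write $f=f_{\rm lo}+f_{\rm hi}$ according to whether the degree of $\omega$ is at most $M$ or larger, and let $K_{\rm hi}=\sum_{j>M}a_jk^j$. To turn an approximation of $K_{\rm hi}$ into an approximation of $f_{\rm hi}$, we need an expansion with small $\ell_1$ norm.

**Lemma 2.** *There are finitely many points $x'_i$ and coefficients $\alpha_i$ such that $\|\alpha\|_1\le B^2/\epsilon$ and*
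$$\sup_x\Big|f_{\rm hi}(x)-\sum_i\alpha_iK_{\rm hi}(x'_i,x)\Big|\le\epsilon.$$

This expansion is used only to construct a comparator. The algorithm never computes it.

**Lemma 3.** *There is a vector $\theta^*$, depending on $f$ and the draws of Algorithm 1, such that $\mathbb E\|\theta^*\|^2\le2B^2$ and, for every $x$,*
$$\big|\mathbb E\langle\theta^*,z(x)\rangle-f(x)\big|\le3\epsilon,\qquad \operatorname{Var}\langle\theta^*,z(x)\rangle\le2\epsilon.$$

**Proof of Theorem 1.** Since $M\le8m^*+d-1\le8m^*+\Lambda/4$, Lemma 1 gives parts 1 and 3.

For part 2, fix $f\in\mathcal H^B$. We may assume $\sum_t(f(x_t)-y_t)^2\le T$, since otherwise the zero function is a better comparator. Hence $\sum_t|f(x_t)-y_t|\le T$.

Put $u_t=\langle\theta^*,z(x_t)\rangle$ and $g_t=(\hat y_t-y_t)z(x_t)$. Clipping ensures that $(\hat y_t-y_t)(\langle\theta_t,z(x_t)\rangle-\hat y_t)\ge0$. Together with convexity, this gives

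$$\tfrac12(\hat y_t-y_t)^2-\tfrac12(u_t-y_t)^2\le(\hat y_t-y_t)(\hat y_t-u_t)\le\langle g_t,\theta_t-\theta^*\rangle.$$

We have $\|z(x)\|^2\le2$, so $\|g_t\|^2\le8$. Telescoping $\|\theta_t-\theta^*\|^2$, as in Zinkevich (2003), yields

$$\mathbb E\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\frac{\mathbb E\|\theta^*\|^2}{2\eta}+4\eta T\le4B\sqrt T.$$

Finally, Lemma 3 gives

$$\tfrac12\mathbb E(u_t-y_t)^2-\tfrac12(f(x_t)-y_t)^2\le3\epsilon|f(x_t)-y_t|+\tfrac92\epsilon^2+\epsilon.$$

The right-hand sides sum to at most $5\epsilon T$. ∎

## 6 Lower Bounds

In this section the learner may know the first layer and the data distribution. A training sample then adds nothing, and the only restriction is on access to the test input. The proofs of the lemmas are in Appendix B.

The condition on $V$ is necessary already for Gaussian threshold units in the plane.

**Lemma 4.** *Let $m\ge1$ be an integer with $V(m)>\epsilon/B^2$. Take $\psi(x;w)=\operatorname{sign}\langle w,x\rangle$ with $w\sim\mathcal N(0,I_2)$. There is a distribution on which every sampling learner with budget $m$ has excess risk at least $\epsilon/16$.*

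Against choosing learners we use the *coordinate layer*: $\mathcal X=\{\pm1\}^D$, $w$ is uniform on $\{1,\dots,D\}$, and $\psi(x;w)=x_w$. Start with a random pair $(\rho,y)\in[0,1]\times[-1,1]$. Independently for each coordinate, flip a coin with heads probability $\rho$. Set the coordinate to $+1$ on heads and to a fair random sign on tails. Let $\bar x$ be the mean of the coordinates.

**Lemma 5.** *Let $g(\rho)=\sum_jb_j\rho^j$, where $b_j=0$ whenever $a_j=0$ and $\sum_jb_j^2/a_j\le B^2$. Then $x\mapsto g(\bar x)$ belongs to $\mathcal H^B$, and its risk tends to $\frac12\mathbb E(g(\rho)-y)^2$ as $D\to\infty$. Moreover, a choosing learner with budget $n$ can be simulated from $n$ flips of the coin.*

For the condition on $R$, we construct a label that correlates with high powers of $\rho$ but is almost unpredictable from few flips.

**Lemma 6.** *Let $m>0$ satisfy $R(m)>\epsilon^2/B^2$. There are a coordinate layer and a distribution on which every choosing learner with budget at most $m/450$ has excess risk at least $\epsilon/200$.*

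**Proof of Theorem 2.** At $m=m^*-1$, one of the two conditions defining $m^*$ fails. Apply Lemma 4 or Lemma 6 accordingly. ∎

A choosing learner defeats the instance in Lemma 4 by selecting one informative unit. For Theorem 3 we use the following substitute.

**Lemma 7.** *For all $1<\Gamma_1<\Gamma_2$ there is $c>0$ with the following property. Suppose $s>0$ and $p\ge\epsilon/B^2$ satisfy*
$$\mathbb P(J\le s)\ge p,\qquad\mathbb P(\Gamma_1s\le J\le\Gamma_2s)\ge p.$$
*Then there are a coordinate layer and a distribution on which every choosing learner with budget at most $spB^2/\epsilon$ has excess risk at least $c\epsilon$.*

## 7 Discussion

Random features preserve the $O(B^2/\epsilon^2)$ sample bound of the kernel trick at every depth. The number of features they require is governed by the two expectations $V$ and $R$, and it can be enormous. For threshold networks in the plane, Lemma 4 and the tail bound (9) below give a doubly exponential requirement, although the kernel is an explicit composition of arcsines. These lower bounds concern access to inputs through units. They are not computational hardness results.

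Our budget is a cap that holds on every run, as a network's width does. The risk is an expectation, as in Livni et al. (2017). The formula for $m^*$ depends on both conventions and on the squared loss.

For choosing learners we have matching bounds for the activations in Theorem 3, but not for every $\kappa$. It would be interesting to determine when selecting units improves on $m^*$, and to treat convolutional stacks.

## Appendix A: Two Approximation Bounds

**Lemma 8 (Newman–Rivlin).** *For $n,d\ge1$ there is a polynomial $P_n(u)=\sum_{v<d}c_{n,v}u^v$ such that*
$$\sum_v|c_{n,v}|\le3^{d-1},\qquad\sup_{|u|\le1}|u^n-P_n(u)|\le2e^{-d^2/(2n)}.$$

*Proof.* Let $T_i$ be the Chebyshev polynomials and $S_n$ a sum of $n$ independent signs. The identity $uT_i=\frac12(T_{i+1}+T_{|i-1|})$ gives $u^n=\mathbb E\,T_{|S_n|}(u)$. Take $P_n=\mathbb E[T_{|S_n|}\mathbf 1\{|S_n|<d\}]$. Since $|T_i|\le1$ on $[-1,1]$, Hoeffding's inequality bounds the error. By the recurrence, the absolute values of the coefficients of $T_i$ sum to at most $3^i$. ∎

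For integers $i$, let $p_i=\frac14\big(\frac{\sin(\pi i/4)}{\pi i/4}\big)^2$, with $p_0=\frac14$. For $\operatorname{Re}t>0$, define

$$\vartheta(t)=\sum_{i\in\mathbb Z}(-1)^ip_ie^{-i^2t}.$$

**Lemma 9.** *The $p_i$ sum to one, and*

- *(a) $\vartheta(t)\ge\frac18e^{-\pi^2/(4t)}$ for real $t>0$;*
- *(b) $|\vartheta(t)|\le\sqrt2\,e^{-\pi^2/(32|t|)}$ for $|\arg t|\le\pi/3$.*

*Proof.* The $p_i$ are the Fourier coefficients of the triangle $(1-2|u|/\pi)_+$ on $[-\pi,\pi]$. They therefore sum to its value at zero, which is one. The numbers $(-1)^ip_i$ are the coefficients of its periodic shift $\varphi$, given on $[-\pi,\pi]$ by $\varphi(u)=(2|u|/\pi-1)_+$. Integrating the absolutely convergent Fourier series term by term gives

$$\vartheta(t)=(4\pi t)^{-1/2}\int_{\mathbb R}\varphi(u)e^{-u^2/(4t)}\,du.$$

(a) For $t\le2$, restrict the integral to $[-\pi,\pi]$, where $\varphi$ has integral $\pi/2$. This gives $\vartheta(t)\ge\frac{\pi}{2\sqrt{8\pi}}e^{-\pi^2/(4t)}$, which suffices. For $t\ge2$, the series gives $\vartheta(t)\ge\frac14-\frac34e^{-2}>\frac18$.

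(b) Here $\operatorname{Re}(1/t)\ge1/(2|t|)$. Since $0\le\varphi\le1$ and $\varphi$ vanishes on $[-\pi/2,\pi/2]$,

$$|\vartheta(t)|\le\sqrt2\;\mathbb P\big(|\mathcal N(0,4|t|)|\ge\pi/2\big)\le\sqrt2\,e^{-\pi^2/(32|t|)}.\qquad∎$$

## Appendix B: Proofs of Lemmas

### B.1 Proof of Lemma 1

The function $\phi(u)=\min\{Q(u),M\}$ is nondecreasing. Hence $\phi(U_i)\le N\int_{i/N}^{(i+1)/N}\phi$ for $i<N$, while $\phi(U_N)\le M$. Step 1 therefore draws at most

$$N\,\mathbb E\min\{J,M\}+M=NMV(M)+M\le3M$$

units, using $V(M)\le\epsilon/B^2$ and $N\le2B^2/\epsilon$. Step 2 draws $r+qv<M$ units. ∎

### B.2 Proof of Lemma 2

We use the perceptron potential argument. Assume $\tau>0$, since otherwise $f_{\rm hi}=0$. In $L_2(\nu)$, let $\Psi_x$ be $\Psi(x;\cdot)$ restricted to degrees above $M$. Then

$$\|\Psi_x\|^2\le\tau,\qquad\langle\Psi_x,\Psi_{x'}\rangle=K_{\rm hi}(x,x'),\qquad\langle F,\Psi_x\rangle=f_{\rm hi}(x).$$

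Start with the residual $E=F$. While some $x$ has $|\langle E,\Psi_x\rangle|>\epsilon$, subtract $\frac\epsilon\tau\operatorname{sign}(\langle E,\Psi_x\rangle)\Psi_x$ from $E$. Each step decreases $\|E\|^2$ by at least $2\epsilon^2/\tau-\epsilon^2/\tau=\epsilon^2/\tau$. The process stops within $B^2\tau/\epsilon^2$ steps. The subtracted terms form the required expansion, and the absolute values of their coefficients sum to at most $B^2/\epsilon$. ∎

### B.3 Proof of Lemma 3

**Low degrees.** For $i\ge1$, set $\theta_i^*=F(\omega_i)/\sqrt N$ if $J_i\le M$, and $\theta_i^*=0$ otherwise. The average of the laws of $J_1,\dots,J_N$ is the law of $J$. Therefore

$$\mathbb E\sum_{i\ge1}\theta_i^*z_i(x)=f_{\rm lo}(x),\qquad\sum_{i\ge1}\mathbb E(\theta_i^*)^2\le B^2.$$

The summands are independent and $z_i^2\le1/N$, so their sum has variance at most $B^2/N\le\epsilon$. If $\tau=0$, set $\theta_0^*=0$ and we are done.

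**Bias of the folded unit.** Take $\alpha$ from Lemma 2 and $c_{n,v}$ from Lemma 8, and set

$$\theta_0^*=\tau d\,c_{n,v}\sum_i\alpha_i\Psi(x_i';\omega_0).$$

Write each $j>M$ as $r_j+qn_j$ with $0\le r_j<q$, and abbreviate $k_i=k(x_i',x)$. Averaging over $\omega_0$, $v$ and $J_0$ gives

$$\mathbb E[\theta_0^*z_0(x)]=\sum_i\alpha_i\sum_{j>M}a_j\,k_i^{r_j}P_{n_j}(k_i^q).$$

We have $d^2/(2n_j)\ge dM/(2j)\ge m^*\Lambda/j$. By Lemma 8, the inner sum differs from $K_{\rm hi}(x_i',x)$ by at most

$$2\sum_{j>M}a_j\epsilon^{m^*/j}\le2R(m^*)\le2\epsilon^2/B^2.$$

Multiplying by $\|\alpha\|_1$ and adding the error of Lemma 2 gives $|\mathbb E[\theta_0^*z_0(x)]-f_{\rm hi}(x)|\le3\epsilon$.

**Size of the folded unit.** Since $M\ge8m^*$, we have $R(m^*)\ge\epsilon^{1/8}\tau$. Thus $\tau\|\alpha\|_1\le\epsilon^{7/8}$. Using $d\le2^{d-1}$, $18<e^3$ and $d-1\le\Lambda/4$,

$$\mathbb E(\theta_0^*)^2\le\epsilon^{7/4}\,d\,9^{d-1}\le\epsilon^{7/4}e^{3\Lambda/4}=\epsilon.$$

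The folded unit is independent of the others and $|z_0|\le1$. It therefore adds at most $\epsilon$ to the variance and to $\mathbb E\|\theta^*\|^2$. ∎

### B.4 Proof of Lemma 4

Let $G(\delta)=1-\kappa(1-\delta)$. For $s\ge1$ we have $1-(1-1/s)^j\ge(1-1/e)\min\{1,j/s\}$, and hence

$$V(s)\le1.6\,G(1/s). \tag{3}$$

Take two equally likely unit vectors $x_\pm$ at angle $\pi/(2m)$, with labels $\pm t$, where $t=\sqrt\epsilon/2$. A random unit separates them with probability $1/(2m)$, so $k(x_+,x_-)=1-1/m$. The function

$$f=\frac{t}{G(1/m)}\big(K(x_+,\cdot)-K(x_-,\cdot)\big)$$

has zero risk. Its squared norm is $2t^2/G(1/m)$, which is less than $B^2$ by (3).

With probability at least $1/2$, none of $m$ sampled units separates the two points. On that event the learner's risk is at least $t^2/2=\epsilon/8$. ∎

### B.5 Proof of Lemma 5

In (2), take $F=b_j/a_j$ on units of degree $j$. Then $\mathbb EF^2\le B^2$, and the resulting function is $g(\bar x)$. By Cauchy–Schwarz, $\sum_j|b_j|\le B$, so $g$ is bounded and continuous on $[-1,1]$. Since $\bar x\to\rho$ in probability, the risk converges as claimed.

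Given $(\rho,y)$, the coordinates are IID. Each newly read coordinate can therefore be generated from a new flip, regardless of how its index was chosen. ∎

### B.6 Proof of Lemma 6

Set $s=m\Lambda/5$ and $\beta=m/450$. Draw an integer $I$ with law $(p_i)$, and let

$$\rho=e^{-I^2/s},\qquad y=(-1)^I\rho^\beta.$$

Put $h(u)=\mathbb E[(-1)^I\rho^u]=\vartheta(u/s)$. Call $\frac12\mathbb Ey^2-\frac12\mathbb E(\hat y-y)^2$ the *gain* of a prediction $\hat y$.

**The benchmark gains at least $\epsilon/128$.** For $j>m$, Lemma 9(a) gives

$$h_j:=\mathbb E[y\rho^j]=h(j+\beta)\ge\tfrac18\epsilon^{m/(2j)}\ge\tfrac18\sqrt\epsilon.$$

Hence $S:=\sum_{j>m}a_jh_j^2\ge R(m)/64>\epsilon^2/(64B^2)$. Define $g$ by $b_j=\epsilon a_jh_j/(64S)$ for $j>m$, and $b_j=0$ otherwise. Then

$$\sum_j\frac{b_j^2}{a_j}=\frac{\epsilon^2}{64^2S}\le B^2,\qquad\mathbb E[yg(\rho)]=\frac\epsilon{64},\qquad0\le g(\rho)\le\sum_jb_j\le\frac{\sqrt\epsilon}8.$$

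The gain of $g(\rho)$ is thus at least $\epsilon/64-\epsilon/128=\epsilon/128$.

**The learner gains at most $2\epsilon^5$.** By Lemma 5, we may give the learner $n=\lfloor\beta\rfloor$ flips. The number of tails is a sufficient statistic. The best prediction is the conditional mean of $y$, which lies in $[-1,1]$. Its gain is half its second moment, and so is at most $\frac12\sum_{r=0}^n|e_r|$, where

$$e_r=\binom nr\,\mathbb E\big[y\,\rho^{n-r}(1-\rho)^r\big].$$

We bound $e_r$ in two ways. First, since $n\le\beta$ and $\rho(2-\rho)\le1$,

$$\sum_r2^r|e_r|\le\mathbb E[\rho^\beta(2-\rho)^n]\le1.$$

In particular, $|e_r|\le2^{-r}$.

Second, $e_r/\binom nr$ is, up to sign, the $r$-th finite difference of $h$ at the points $\beta+n-r,\dots,\beta+n$. Hence

$$|e_r|\le\binom nr\max_{[\beta,2\beta]}|h^{(r)}|.$$

On a disc of radius $\beta/2$ centered in $[\beta,2\beta]$, we have $|\arg u|\le\pi/6$ and $|u|\le5\beta/2$. Since $s/\beta=90\Lambda$, Lemma 9(b) shows that on such a disc

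$$|h(u)|\le\sqrt2\,e^{-\pi^2s/(80\beta)}\le\sqrt2\,\epsilon^{11}\le\epsilon^{10}.$$

Cauchy's estimate now gives $|e_r|\le\binom nr\,r!\,(2/\beta)^r\epsilon^{10}\le2^r\epsilon^{10}$.

Use the second bound when $2^r\le\epsilon^{-5}$ and the first otherwise. This yields $\sum_r|e_r|\le4\epsilon^5$.

By Lemma 5, the excess risk is at least $\epsilon/128-2\epsilon^5-o(1)$ as $D\to\infty$. Since $2\epsilon^5\le\epsilon/2048$, it exceeds $\epsilon/200$ for large $D$. ∎

### B.7 Proof of Lemma 7

Set $\Delta=\sqrt{\epsilon/(pB^2)}\le1$, $\rho_0=e^{-1/s}$ and $\rho_1=e^{-(1+\Delta)/s}$. Let $A_1(\rho)$ and $A_2(\rho)$ be the conditional expectations of $\rho^J$ given the first and second events in the statement. Define

$$g(\rho)=\lambda\left(\frac{A_1(\rho)}{A_1(\rho_0)}-\frac{A_2(\rho)}{A_2(\rho_0)}\right),\qquad\lambda=\tfrac12B\sqrt p\,e^{-\Gamma_2}.$$

The events are disjoint and both denominators are at least $e^{-\Gamma_2}$. The coefficients of $g$ therefore satisfy $\sum_jb_j^2/a_j\le2\lambda^2e^{2\Gamma_2}/p\le B^2$.

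Clearly $g(\rho_0)=0$. At $\rho_1$, the first ratio lies in $[e^{-\Delta},1]$ and the second in $[e^{-\Gamma_2\Delta},e^{-\Gamma_1\Delta}]$. Thus $t=g(\rho_1)$ satisfies

$$\lambda\Delta(\Gamma_1-1)e^{-\Gamma_1}\le t\le\lambda\Delta\Gamma_2.$$

Since $\lambda\Delta=\frac12e^{-\Gamma_2}\sqrt\epsilon$, we get $c'\sqrt\epsilon\le t\le1$, where $c'>0$ depends only on $\Gamma_1,\Gamma_2$.

Let $(\rho,y)$ be $(\rho_0,0)$ or $(\rho_1,t)$ with equal probability. A flip is distributed as the indicator that a Poisson variable of mean $\ln(1/\rho)$ is zero. By data processing, the Kullback–Leibler divergence of a $\rho_1$-flip from a $\rho_0$-flip is at most

$$\frac{(1+\Delta)\ln(1+\Delta)-\Delta}{s}\le\frac{\Delta^2}{2s}.$$

The budget is at most $s/\Delta^2$. By Pinsker's inequality, the two laws of the flips are within total variation distance $1/2$. Since $\hat y^2+(\hat y-t)^2\ge t^2/2$ for every $\hat y$, the learner's risk is at least $t^2/16$. By Lemma 5, the benchmark's risk is at most $t^2/32$ for large $D$. ∎

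## Appendix C: Proof of Theorem 3

It suffices to prove the upper bounds for sampling learners and the lower bounds for choosing learners. For the former, we bound $m^*$ and apply Corollary 1 with accuracy $\epsilon/9$. For the latter, we apply Lemmas 6 and 7 with $\epsilon$ replaced by a large constant multiple. For $\epsilon\le\epsilon_0$ these replacements affect only constants, so we suppress them. We will use

$$e^{-1}\,\mathbb P(J>m\Lambda)\le R(m)\le\mathbb E\,e^{-m\Lambda/J}, \tag{4}$$

where the exponential is zero when $J=0$.

### C.1 ReLU

For this activation, $\hat\sigma'(\rho)=1-\arccos(\rho)/\pi$ and $\hat\sigma''(\rho)=1/(\pi\sqrt{1-\rho^2})$ (Cho & Saul, 2009). In particular, $\mathbb EJ=1$.

Let $0<\delta\le\ell^{-2}$. On $[1-\delta,1]$ we have $1-\sqrt\delta/2\le\hat\sigma'\le1$. Thus $\hat\sigma$ maps this interval into itself, and each of its first $\ell$ iterates has derivative in $[1/2,1]$ there. The points $\rho_i=\hat\sigma^{\circ i}(1-\delta)$, for $i\le\ell$, therefore satisfy $\delta/2\le1-\rho_i\le\delta$. By the chain rule,

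$$\kappa''(\rho_0)=\sum_{i=0}^{\ell-1}(\hat\sigma^{\circ(\ell-1-i)})'(\rho_{i+1})\;\hat\sigma''(\rho_i)\;\big[(\hat\sigma^{\circ i})'(\rho_0)\big]^2=\Theta(\ell/\sqrt\delta).$$

Taking $1-\delta=e^{-1/s}$ gives

$$\mathbb E[J(J-1)e^{-J/s}]=\Theta(\ell\sqrt s)\qquad(s\ge\ell^2). \tag{5}$$

For such $s$, (5) implies $\mathbb P(s<J\le2s)=O(\ell s^{-3/2})$. Summing over dyadic intervals, and using Markov's inequality for $s<\ell^2$, we obtain

$$\mathbb P(J>s)\le C\ell s^{-3/2}\qquad(s>0). \tag{6}$$

Next let $s\ge\ell^2$, and apply (5) at $As$ for a large constant $A$. The total is $\Theta(\ell\sqrt{As})$. By (6) and the inequality $j^2e^{-j/(As)}\le(As)^2$, it splits as follows.

- Degrees $J\le s$ contribute at most $\int_0^s2u\,\mathbb P(J>u)\,du\le4C\ell\sqrt s$.
- Degrees $J>A^2s$ contribute at most $C\ell\sqrt s/A$.
- The remaining degrees contribute at most $(As)^2\,\mathbb P(s<J\le A^2s)$.

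For large enough $A$, the last part is at least half the total. Hence

$$\mathbb P(s<J\le A^2s)\ge c_1\ell s^{-3/2}\qquad(s\ge\ell^2). \tag{7}$$

**Upper bound.** We have $V(m)\le1/m$. With an independent standard exponential variable $\xi$, (4) and (6) give

$$R(m)\le\mathbb P(J>m\Lambda/\xi)\le C\ell(m\Lambda)^{-3/2}\,\mathbb E\xi^{3/2}.$$

These two estimates give the stated bound on $m^*$.

**Lower bound.** Take $m\Lambda=c_2(\ell B^2/\epsilon^2)^{2/3}$ for a small constant $c_2$. This is at least $\ell^2$ in the stated range of $\ell$. By (4) and (7), $R(m)>\epsilon^2/B^2$, so Lemma 6 gives the second term.

For the first term, apply Lemma 7 with $s=2\ell^2$, $\Gamma_1=2$, $\Gamma_2=2A^2$ and $p=c_3/\ell^2$. Its two probability conditions follow from Markov's inequality and (7). The range of $\ell$ ensures $p\ge\epsilon/B^2$. The resulting bound is $2c_3B^2/\epsilon$.

### C.2 Smooth activations

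The variable $J$ is the size of generation $\ell$ in a Galton–Watson process with offspring generating function $\hat\sigma$. The offspring law has mean $\chi>1$ and a finite positive variance $\varsigma^2$. Under these conditions, $J/\chi^\ell$ converges in $L_2$ to a variable $Y$ of variance $\varsigma^2/(\chi^2-\chi)$ (Athreya & Ney, 1972, Section I.6).

It follows that $V(m)\le\chi^\ell/m$ and $R(m)\le\mathbb EJ^2/m^2\le C\chi^{2\ell}/m^2$. Hence $m^*=O(\chi^\ell B^2/\epsilon)$.

Since $Y$ is nonnegative and nonconstant, there are $0<u<u'<u''$ such that $\{Y<u\}$ and $\{u'<Y<u''\}$ both have positive probability. For all large $\ell$, Lemma 7 therefore applies with $s=u\chi^\ell$, $\Gamma_1=u'/u$, $\Gamma_2=u''/u$, and a fixed $p>0$. For each of the finitely many remaining $\ell$, the variable $J/\chi^\ell$ is itself nonconstant, and we make the same choice for it directly. Taking $\epsilon_0$ small enough ensures $p\ge\epsilon/B^2$ in all cases. Thus $W=\Omega(\chi^\ell B^2/\epsilon)$.

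### C.3 Threshold activations

Here $\hat\sigma(\rho)=\frac2\pi\arcsin\rho$. For $0\le\delta\le1$,

$$\frac{2\sqrt2}\pi\sqrt\delta\ \le\ 1-\hat\sigma(1-\delta)=\frac4\pi\arcsin\sqrt{\delta/2}\ \le\ \sqrt\delta.$$

Put $\gamma=2^{-\ell}$ and recall that $G(\delta)=1-\kappa(1-\delta)$. Iterating, and using $8/\pi^2>0.81$, gives

$$0.81\,\delta^\gamma\le G(\delta)\le\delta^\gamma. \tag{8}$$

**Upper bound.** By (3) and (8), $V(m)\le1.6m^{-\gamma}$ for $m\ge1$. Since $e^{-1/u}\le\min\{1,u\}$, (4) gives $R(m)\le V(m\Lambda)\le1.6(m\Lambda)^{-\gamma}$. Therefore

$$m^*\le1+(1.6B^2/\epsilon)^{2^\ell}+(1.6B^2/\epsilon^2)^{2^\ell}/\Lambda.$$

The last term dominates because $\Lambda\le1/\epsilon$.

**Lower bound.** For $s\ge1$, the inequality $1-(1-\delta)^j\le\min\{1,j\delta\}$ gives $G(\frac1{16s})\le\mathbb P(J>s)+V(s)/16$. Since $\gamma\le1/2$, (3) and (8) imply

$$\mathbb P(J>s)\ge\left(\tfrac{0.81}4-\tfrac{1.6}{16}\right)s^{-\gamma}\ge\tfrac1{10}s^{-\gamma}. \tag{9}$$

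Take $m\Lambda=(B^2/(30\epsilon^2))^{2^\ell}$, which is at least one. By (4) and (9), $R(m)\ge\frac{3}{e}\cdot\frac{\epsilon^2}{B^2}>\frac{\epsilon^2}{B^2}$. Lemma 6 completes the proof. ∎
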